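# Two faces of greedy leaf removal under edge dilution: repeated transitions and arbitrary curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy leaf removal (GLR) takes a set of roots out of a graph and leaves a core. We study the core fraction $n$ and the root fraction $w$ of an uncorrelated random graph whose edges are kept with probability $\rho$. In the standard models the core is born once and then grows. We prove that if the excess degree distribution has $J$ peaks, the core appears or disappears at most $J^2-J+1$ times, and that this number is attained for every $J$. With no limit on the number of peaks, $n(\rho)$ can approximate any continuous function with values in $[0,1]$, uniformly on $[\varepsilon,1]$. One law survives: as $\rho$ increases, $w$ and $w+n/2$ cannot both decrease. Apart from trivial bounds, and up to arbitrarily small errors, this is the only constraint on the values at two freely chosen dilutions. The results concern the mean-field fractions, which for bounded degrees are the true limits at all but finitely many $\rho$.

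## I. Introduction

Percolation theory follows a subgraph as edges are added at random. The giant component and the $k$-core can only grow in this process. The core of the GLR procedure [1], which is the part of a graph where leaves no longer help to find a maximum matching (MM) or a minimum vertex cover (MVC), has no such monotonicity. A new edge can destroy a leaf, but it can also create one.

The core was computed for Erdős–Rényi (ER) graphs in [1, 2] and for general degree distributions by Liu, Csóka, Zhou and Pósfai [3]. Zhao and Zhou [4] added a formula for the second face of the procedure, the fraction $w$ of roots, and estimated the MM fraction by $y=w+n/2$. They describe a picture with at most three branches of fixed points and a single birth point, after which the core grows. They observe it on ER graphs, diluted regular graphs and two scale-free models. In [3] the transition on undirected graphs is stated to be always continuous.

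Some exceptions are known. Bordenave, Lelarge and Salez [5] showed that further fixed points can exist and can invalidate the matching estimate. Holroyd and Martin [6] studied the same recursion as a game on a Galton–Watson tree. They noted that the draw probability is not monotone in the offspring law, and designed families of laws with a discontinuous transition or with two transitions. Abrupt changes of the core also appear in [7]. For the $k$-core, Janson [8] found degree distributions with infinitely many transitions under dilution, although the size of the $k$-core remains monotone. These works do not determine how often the GLR core can return under dilution, or which curves $n(\rho)$ and $w(\rho)$ are possible.

We show how far the picture of [4] extends:

1. We find the exact maximum number of core births and deaths, $J^2-J+1$, for an excess degree distribution with $J$ peaks. The case $J=1$ proves that the core is born at most once, and then never shrinks, in every model of [4].
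2. We construct degree distributions for which $n(\rho)$ approximates any prescribed continuous curve on $[\varepsilon,1]$, and we identify the relations between $w$ and $n$ that can be imposed for all such curves.
3. We prove that $w$ and $y$ never decrease together. We also show that no other nontrivial closed condition holds for all degree distributions and all pairs $\rho<\rho'$.

Section II sets up the model. Section III proves the constraints, and Section IV gives the examples that match them. Section V concludes. The longer constructions and the passage to finite graphs are in the appendices.

## II. Model

A GLR step deletes a vertex of degree one (a leaf) and its neighbor (a root). When no leaf remains, the non-isolated vertices form the core.

Let $P$ be a degree distribution with mean $c\in(0,\infty)$, and let $Q(k)=kP(k)/c$. We take a configuration model with degree distribution $P$ and keep each edge independently with probability $\rho\in(0,1]$. For $u\in[0,1]$ put
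$$
\Phi(u)=\sum_kP(k)(1-u)^k,\qquad h(u)=\sum_kQ(k)(1-u)^{k-1},\qquad T(u)=T_\rho(u)=\rho h(u).
$$
Thus $\Phi'=-ch$.

Write the cavity probabilities of [3, 4] as $a=\rho\alpha$ and $b=\rho(1-\beta)$. Then $a$ is the least fixed point of $T^2=T\circ T$, and $b=T(a)$. The fractions in [4] become
$$
n=\Phi(a)-\Phi(b)-\frac{ca(b-a)}{\rho}=\int_a^b(u-a)\Phi''(u)\,du, \tag{1}
$$
$$
w=1-\Phi(a)-\frac{ca^2}{2\rho}, \tag{2}
$$
$$
y=w+\frac n2=1-\frac{\Phi(a)+\Phi(b)}2-\frac{cab}{2\rho}. \tag{3}
$$
Our theorems concern these functions of $\rho$. All our examples have finite support. For such $P$, Appendix C shows that (1) and (2) are the limits in probability of the actual fractions for all but finitely many $\rho$.

Since $T$ is non-increasing, $T^2$ is non-decreasing. We often use three consequences:

- $T^2(u)>u$ for $u<a$;
- if $T^2(u)\le u$, then $a\le u$;
- $T^{2t}(0)\le a\le b\le T^{2t+1}(0)$ for every $t\ge 0$.

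The *core phase* is the set $\{\rho\in(0,1):n(\rho)>0\}$. A *transition* is a boundary point of this set in $(0,1)$.

We say that $Q$ has *at most $J$ peaks* if the sequence $Q(k+1)-Q(k)$, $k\ge0$, changes sign at most $2J-1$ times, ignoring zeros. This holds in particular when $P$ has only $J$ distinct degrees.

## III. Theory

### A. Cores and horizontal chords

Define $U(u)=cuh(u)$. For $0<u<1$, substitution gives
$$
\frac{T^2(u)}{u}=\frac{U(T(u))}{U(u)}. \tag{4}
$$
A core therefore corresponds to a horizontal chord $U(a)=U(b)$ of one curve that does not depend on $\rho$. For ER graphs this is a form of the equations in [2].

**Lemma 1.** *For $\rho<1$, we have $n(\rho)>0$ if and only if there are $0<u<v<1$ with $T(u)\ge v$ and $T(v)\le u$.*

*Proof.* If $n>0$, take $(u,v)=(a,b)$, noting that $0<T(\rho)\le a<b\le\rho$.

Conversely, $T^2(u)\le T(v)\le u$ gives $a\le u$ and $b\ge T(u)\ge v$. The map $T$ is not constant, so $\Phi''>0$ on $(0,1)$. Hence (1) is positive. ∎

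### B. The number of transitions

**Theorem 1.** *If $Q$ has at most $J$ peaks, the core phase is a union of at most $\binom J2+1$ intervals, and there are at most $J^2-J+1$ transitions. If $J=1$, then $n(\rho)$ is non-decreasing.*

*Proof.* We have
$$
U(u)=c\sum_{k\ge0}[Q(k+1)-Q(k)](1-u)^k .
$$
Descartes' rule for power series [9] says that the number of positive zeros inside the radius of convergence is at most the number of sign changes of the coefficients. So $U'$ has at most $2J-1$ zeros in $(0,1)$.

Let $[p_1,z_1],\dots,[p_\ell,z_\ell]$ be the maximal intervals on which $U$ decreases, from left to right. Since $U(0)=0$ and $U>0$ on $(0,1)$, we have $p_1>0$. It follows that at most $J-1$ of the $z_j$ are less than $1$.

Put
$$
\mathcal D=\{(u,v):0<u<v<1,\ U(u)\ge U(v)\}.
$$
The inequalities of Lemma 1 say that $\rho\in[v/h(u),\,u/h(v)]$, and this interval is nonempty exactly when $(u,v)\in\mathcal D$. Its endpoints vary continuously. Hence each path component of $\mathcal D$ contributes one interval of values of $\rho$, and the core phase is the union of these intervals intersected with $(0,1)$.

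We now move a given point $(u,v)$ inside $\mathcal D$.

- If $u\in[p_i,z_i]$, slide $u$ left to $p_i$. Otherwise $u$ lies in a rising stretch of $U$. Since $U(v)\le U(u)$, this stretch ends at some $p_i<v$, and we slide $u$ right to $p_i$.
- Next, if $v\in[p_j,z_j]$, slide $v$ right towards $z_j$. Otherwise slide $v$ left to the start $z_j$ of its rising stretch. In both cases $j\ge i$.

These moves raise $U(u)$, lower $U(v)$ and preserve $u<v$. So every component contains either a point $(p_i,z_j)$ with $i\le j$ and $z_j<1$, or points with $v$ arbitrarily close to $1$.

There are at most $\binom J2$ components of the first kind. Since $v/h(u)\ge v$, a component of the second kind gives an interval with supremum at least $1$. Within $(0,1)$, all such intervals together form at most one interval, which ends at $1$. Both counts follow.

Now let $J=1$, $n(\rho)>0$ and $\rho'>\rho$. Since $U(a)=U(b)$, the function $U$ decreases on $[b,1]$. As $T_{\rho'}(a)>b$, equation (4) gives $T_{\rho'}^2(a)\le a$. The interval $[a,b]$ therefore only expands on passing to $\rho'$, and the integral in (1) does not decrease. ∎

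Poisson, regular and truncated power-law distributions have $J=1$. So does the static model, because a Poisson mixture with a unimodal mixing density is unimodal [10]. These are all the random graph models in [4].

### C. A law linking the two faces

**Theorem 2.** *The point $(n,w)$ lies in the triangle $\triangle=\{n\ge0,\ w\ge0,\ n+2w\le1\}$. For every $P$ and all $\rho<\rho'$,*
$$
w(\rho)\le w(\rho')\qquad\text{or}\qquad y(\rho)\le y(\rho'). \tag{5}
$$

*Proof.* Regard the right sides of (2) and (3) as functions $F_\rho(u)$ and $G_\rho(u,v)$ of free variables. Both are non-decreasing in $\rho$, and
$$
F_\rho'(u)=\frac c\rho[T(u)-u],\qquad 
\frac{d}{du}G_\rho(u,T(u))=\frac c{2\rho}[T^2(u)-u]\,T'(u).
$$
On $(0,a)$ the first derivative is non-negative, because $T(u)\ge b\ge a$. The second is non-positive. Comparison with $u=0$ gives $w\ge0$ and $y\le1/2$, and (1) gives $n\ge0$.

Let $(a',b')$ be the solution at $\rho'$. If $a'\ge a$, then
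$$
w(\rho')=F_{\rho'}(a')\ge F_{\rho'}(a)\ge F_\rho(a)=w(\rho).
$$
Suppose instead that $a'<a$. The function $G_{\rho'}(a',\cdot)$ is concave and is stationary at $b'$. Hence
$$
y(\rho')\ge G_{\rho'}(a',T_\rho(a'))\ge G_\rho(a',T_\rho(a'))\ge G_\rho(a,b)=y(\rho).\qquad∎
$$

## IV. Results

### A. Graphs with $J$ distinct degrees

**Theorem 3.** *For every $J\ge1$ there is a distribution with $J$ distinct degrees whose core phase has exactly $\binom J2+1$ components and $J^2-J+1$ transitions.*

For $J=2$ the mechanism is simple. The hubs first form a core among themselves. They then acquire leaves of the other class, which destroys that core. Finally those leaves gain further neighbors, and a core returns.

*Proof.* Put
$$
A_i=J2^i,\qquad B_j=A_{j+1}+j,\qquad H=A_1+B_J+1 .
$$
For a large integer $M$, take the degrees $k_i=M^{H-B_i}$ with $Q(k_i)\propto M^{-A_i}$, $1\le i\le J$.

Let $\theta\in(0,H)$ be at distance at least $1/4$ from the integers, and set $\rho=M^{\theta-H}\sum_{i\le J}M^{-A_i}<1$. With $\mu_i=M^{\theta-H-A_i}$ for $i\le J+1$, we have
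$$
T(u)=\sum_{i\le J}\mu_i(1-u)^{k_i-1},\qquad \mu_ik_j=M^{\theta-A_i-B_j}.
$$
All estimates below are for $M\to\infty$ and are uniform in $\theta$. We have $\mu_{i+1}=o(\mu_i)$. For $u\in[\mu_i/2,2\mu_i]$, the factor $(1-u)^{k_j-1}$ tends to $1$ if $\theta<A_i+B_j$. Otherwise it is smaller than every power of $M$.

Consider the intervals
$$
I_{ij}=(A_i+B_j,\ A_{j+1}+B_i)=(A_i+A_{j+1}+j,\ A_{i+1}+A_{j+1}+i)
$$
for $1\le i\le j<J$, and for $(i,j)=(1,J)$. They have integer endpoints, and they are nonempty because $A_{i+1}-A_i\ge2J$.

Order them by $j$ and then by $i$. For $i<j$, the gap from $I_{ij}$ to $I_{i+1,j}$ has length $j-i$. The gap from $I_{jj}$ to $I_{1,j+1}$ has length $A_1+1$. We thus have $\binom J2+1$ intervals separated by gaps of length at least one.

*There is a core when $\theta\in I_{ij}$.* Take $u=2\mu_{j+1}$ and $v=\mu_i/2$, so that $u<v$. Since $\theta<A_{j+1}+B_i$, the $i$-th term alone gives $T(u)\ge v$. Since $\theta>A_i+B_j$, the first $j$ terms of $T(v)$ are negligible, so $T(v)\le(1+o(1))\mu_{j+1}\le u$. Lemma 1 applies.

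*There is no core when $\theta<A_1+B_J$ lies in none of the intervals.* Define
$$
\varphi(i)=\min\{j:A_i+B_j>\theta\}.
$$
This is a non-increasing map of $\{1,\dots,J\}$ into itself, and $u\sim\mu_i$ implies $T(u)\sim\mu_{\varphi(i)}$. A two-cycle $\varphi(i)=j+1$, $\varphi(j+1)=i$ with $i\le j$ would put $\theta$ in $I_{ij}$. So $\varphi$ has no two-cycle.

The sequence $\varphi^{2t}(1)$ is non-decreasing. By $t=J$ it reaches a fixed point $i$ of $\varphi^2$, which must be a fixed point of $\varphi$. Since $T(0)\sim\mu_1$, both $T^{2J+2}(0)$ and $T^{2J+3}(0)$ are asymptotic to $\mu_i$. Hence so are $a$ and $b$.

On $[\mu_i/2,2\mu_i]$ we have $|T'|=o(1)$. Indeed, the terms with index below $i$ are negligible, and each other term is at most $\mu_ik_i=o(1)$. Now $b-a=T(a)-T(b)$ forces $a=b$.

For large $M$ we obtain at least the stated numbers of components and transitions. Theorem 1 gives equality. ∎

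### B. Arbitrary curves

Call a function $\omega:[0,1]\to\mathbb R$ *admissible* if
$$
\omega(1)=0,\qquad 0\le\omega(n)-\omega(n')\le\frac{n'-n}2\quad\text{for }n<n'. \tag{6}
$$

**Theorem 4.** *Let $0<\varepsilon<1$.*

*(a) Let $f:[0,1]\to[0,1]$ be continuous and let $\omega$ be admissible. There is a finitely supported $P$ such that, for all $\rho\in[\varepsilon,1]$,*
$$
|n(\rho)-f(\rho)|<\varepsilon,\qquad |w(\rho)-\omega(f(\rho))|<\varepsilon,
$$
*and $n(\rho)=0$ whenever $f(\rho)=0$.*

*(b) There is a finitely supported $P$ for which $n$, on $[\varepsilon,1]$, takes only the value $0$ and values above $1-\varepsilon$, and both occur.*

The idea starts from $P(k)\propto1/k$ on a very long range of degrees. There $U$ is almost constant, so by (4) the map $T_\rho$ is almost an involution for every $\rho$ at once. Small perturbations of $U$ then decide where the procedure stops. The marginal role of the exponent $1$ was noticed in [3], and exact involutions occur in the related minimax recursion [11].

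We place a narrow bump in $U$ at a small argument and a trench at a large argument. Neither can stop the procedure alone. They stop it when $T_\rho$ maps the bump into the trench, so the pair acts as a gate that closes on a chosen set of dilutions. Appendix A proves the precise statement.

**Proposition 1.** *Let $\omega$ satisfy (6) with strict inequalities. Fix an integer $q\ge2$, and put $n_j=1-j/q$. Let $D,\varepsilon>0$ and $0<\delta\le1/4$, and let $S_1,\dots,S_{q-1}\subset[-D,0]$ be compact, possibly empty. There is a finitely supported $P$ such that for each $\sigma\in[-D,0]$, with $\rho=e^\sigma$, some $j\in\{1,\dots,q\}$ satisfies:*

1. *$\sigma\notin S_i$ for all $i<j$;*
2. *$\operatorname{dist}(\sigma,S_j)<4\delta$ if $j<q$, and $n(\rho)=0$ if $j=q$;*
3. *$|n(\rho)-n_j|<\varepsilon$ and $|w(\rho)-\omega(n_j)|<\varepsilon$.*

*Proof of Theorem 4.* Mixing $\omega$ with $(1-n)/4$, with a small weight on the latter, makes (6) strict and changes $\omega$ by less than $\varepsilon/3$. Take $D=\log(1/\varepsilon)$ and $q>3/\varepsilon$, and use Proposition 1 with accuracy $\varepsilon/3$.

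For (a), let $S_j=\{\sigma\in[-D,0]:f(e^\sigma)\ge n_j\}$. Choose $\delta$ so that $f(e^\sigma)$ varies by less than $1/q$ over distances up to $4\delta$. Property 1 gives $f(\rho)\le n_{j-1}$. If $j<q$, property 2 gives $f(\rho)>n_{j+1}\ge0$. Thus $|f(\rho)-n_j|\le1/q$ in all cases, and $f(\rho)=0$ forces $j=q$. Properties 2 and 3 finish the proof.

For (b), take $S_1=\{0\}$, all other $S_j$ empty, and $4\delta<D$. Only $j=1$ and $j=q$ are possible. They occur at $\rho=1$ and $\rho=\varepsilon$ respectively. ∎

Condition (6) cannot be weakened. Suppose that every two points of a set in $\triangle$ can be approximated in either order as $\rho$ increases. By (5), they satisfy $(w-w')(y-y')\le0$, which is the slope condition in (6). Take the closure of the set, add the point $(1,0)$, interpolate linearly and extend by a constant on the left. The result is the graph of an admissible function.

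Part (b) shows that core percolation on an undirected graph can be discontinuous under plain dilution, with a jump of almost the whole graph. Part (a) with $\omega(n)=(1-n)/2$ shows that $w$ can also follow any continuous curve with values in $[0,1/2]$.

There is a consequence for the matching estimate. Take $\omega=0$ and let $f$ vanish near $\rho=1$. Without a core, the MM and MVC fractions both equal $w$. Both are monotone in $\rho$, so they stay below $\varepsilon$ at every dilution. Yet the estimate $y(\rho)$ follows the otherwise arbitrary curve $f/2$ to within $2\varepsilon$ on $[\varepsilon,1]$.

### C. Two dilutions

**Theorem 5.** *Consider the pairs $\big((n(\rho_1),w(\rho_1)),(n(\rho_2),w(\rho_2))\big)$, as $P$ ranges over finitely supported distributions and $0<\rho_1<\rho_2<1$. With $y_i=w_i+n_i/2$, the closure of this set is*
$$
\{((n_1,w_1),(n_2,w_2))\in\triangle^2:\ w_1\le w_2\ \text{ or }\ y_1\le y_2\}.
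$$

*Proof.* Theorem 2 gives one inclusion. For the other, suppose first that $y_1>y_2$. Then $w_1\le w_2$, so both points lie on the graph of an admissible function, and Theorem 4(a) applies. The case $y_1\le y_2$ is constructed in Appendix B. ∎

## V. Conclusion

The single core birth seen in the models of [4] follows from a property they share: their excess degree distributions have one peak. With $J$ peaks, the largest possible number of transitions is exactly $J^2-J+1$. With no restriction on the peaks, either face of the GLR procedure can approximate any continuous curve in its range, while the two remain linked by (5).

The degrees in our examples are very large, and we have not tried to minimize them. Theorem 1 shows that some complexity is necessary, since $t$ transitions require at least $\sqrt t$ peaks. We have also not classified all joint values of $(n,w)$ at three or more dilutions.

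## Appendix A: Construction of the gates

### 1. Logarithmic coordinates

Let $K(z)=\exp(z-e^z)$. This is a probability density with a finite first absolute moment and an integrable derivative. For a bounded, compactly supported $m\ge0$ with positive integral, put
$$
Z=\int m,\qquad \Lambda=\int m(r)e^{-r}dr,\qquad V=K*m .
$$
Let $P$ be the mixture of Poisson laws with mean $\Lambda e^{-r}$, where $r$ has density $m/Z$. Then $c=\Lambda^2/Z$. In the coordinate $u=e^s/\Lambda$,
$$
1-\Phi(u)=\frac1Z\int_{-\infty}^sV,\qquad U(u)=\frac{V(s)}Z .
$$
With $\sigma=\log\rho$, the map $T$ becomes
$$
\tau(s)=\sigma-s+\log V(s). \tag{7}
$$
It is decreasing, and $\tau\le\sigma+\log\Lambda$ because $T\le\rho$. By (4), the difference $T^2(u)-u$ has the sign of $V(\tau(s))-V(s)$.

Suppose $s\le\tau(s)$. Evaluate the first expression in (1), and (2), at $(u,T(u))$. Their last terms are at most $U(u)$. Also $\int_{-\infty}^s(V-m)=O(\|m\|_\infty)$. The two values are therefore
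$$
\frac1Z\int_s^{\tau(s)}m\qquad\text{and}\qquad\frac1Z\int_{-\infty}^sm, \tag{8}
$$
with errors $O(\|m\|_\infty/Z)$.

We need the following case of Wiener's approximation argument [12].

**Lemma 2.** *Every continuous compactly supported function is a uniform limit on $\mathbb R$ of functions $K*\nu$, with $\nu$ real, continuous and compactly supported.*

*Proof.* Otherwise, by the Hahn–Banach theorem, a nonzero finite signed measure annihilates every $K*\nu$, and hence every translate of $K$. But $\int K(z)e^{i\zeta z}dz=\Gamma(1+i\zeta)$ never vanishes. The Fourier transform of the measure is then zero, a contradiction. ∎

### 2. The density

We prove Proposition 1. Choose continuous functions $\chi,\chi_1,\dots,\chi_{q-1}$ with values in $[0,1]$ such that:

- $\chi(0)=1$, and $\chi(z)=0$ for $|z|\ge\delta$;
- $\chi_j(z)=1$ if $\operatorname{dist}(z,S_j)\le\delta$, and $\chi_j(z)=0$ if $\operatorname{dist}(z,S_j)\ge2\delta$.

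By Lemma 2, choose $\nu$ and $\nu_j$ so that $K*\nu$ and $K*\nu_j$ are uniformly within $1/(30q)$ of $\chi$ and $\chi_j$.

For $1\le j\le q$ put
$$
\lambda_j=\omega(n_j)-\omega(n_{j-1})\in\Big(0,\frac1{2q}\Big),\qquad g_j=\frac1{q\lambda_j}-1>1 .
$$
Choose $\eta>0$ so small that $2\eta\le\delta$, that $1+\eta\le\min_j g_j$, and that $\eta|\nu|\le1$ and $\eta|\nu_j|\le1$ everywhere. Then choose $R>0$ with
$$
(\max_j g_j)\int_{|z|>R}K\le\eta/20 .
$$
These choices are now fixed, and a last parameter $L$ tends to infinity.

Put $d_j=L[\omega(0)-\omega(n_j)]$, so that $d_0>\dots>d_q=0$. Let $m_0$ equal $1$ on $[-d_0,0)$, equal $g_j$ on $[d_j,d_{j-1})$, and vanish elsewhere. Then reset $m_0$ to $1+\eta$ on $[d_j-\sqrt L,d_j+\sqrt L]$ for each $0\le j<q$. Define
$$
m(r)=m_0(r)+\frac{3\eta}4\sum_{j=1}^{q-1}\big[\nu(r+d_j)-\nu_j(r-d_j)\big].
$$
For large $L$ the perturbations have disjoint supports, all inside the region where $m_0\ge1$. So $m$ is non-negative and is bounded independently of $L$. Since $\lambda_j(1+g_j)=1/q$,
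$$
Z\sim L,\qquad \int_{-d_j}^{d_j}m=Ln_j+o(L),\qquad\int_{-\infty}^{-d_j}m=L\omega(n_j)+o(L). \tag{9}
$$
Also $\log\Lambda=d_0+O(1)$.

Write $X(s)=\sum_j\chi(s+d_j)$ and $Y(s)=\sum_j\chi_j(s-d_j)$, with sums over $1\le j<q$. For large $L$ both take values in $[0,1]$. The tails of $K$ contribute an error of at most $\eta/20$ to $K*m_0$. The approximations from Lemma 2 contribute at most another $\eta/20$. Hence
$$
V(s)\le1+\tfrac34\eta X(s)+\tfrac1{10}\eta\qquad(s\le-R), \tag{10}
$$
$$
V(s)\ge1+\eta-\tfrac34\eta Y(s)-\tfrac1{10}\eta\qquad(R\le s\le\log\Lambda). \tag{11}
$$
The reverse inequalities, with the sign of $\eta/10$ changed, hold within distance $D+1$ of $-d_j$ and of $d_j$ respectively, for $1\le j<q$.

### 3. Where the procedure stops

*The center.* As $L\to\infty$, the bounded function $m$ eventually agrees on each compact set with the step from $1$ to $g_q$ at the origin. Thus, locally uniformly,
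$$
V(s)\to1+(g_q-1)\int_{-\infty}^sK,\qquad V'(s)\to(g_q-1)K(s)>0 .
$$
Put $s_0=-R-D-1$. Together with (10), this gives $|V(s_0)-1|\le\eta$ for large $L$. By (7), for all $\sigma\in[-D,0]$,
$$
R<\tau(s_0)<1-s_0,\qquad\text{and}\qquad V'>0\ \text{ on }[s_0,1-s_0]. \tag{12}
$$

*Open gates.* For $s\le s_0$ we have $R\le\tau(s)\le\log\Lambda$. Equations (10) and (11) give
$$
V(\tau(s))-V(s)\ge\eta\Big[\tfrac45-\tfrac34\big(X(s)+Y(\tau(s))\big)\Big].
$$
This is positive unless both $X(s)$ and $Y(\tau(s))$ are positive.

If $X(s)>0$, then $|s+d_j|<\delta$ for some $j$. There $|V(s)-1|\le\eta$, so $|\log V(s)|\le\delta$. By (7), $|\tau(s)-d_j-\sigma|<2\delta$. If also $Y(\tau(s))>0$, it follows that $\operatorname{dist}(\sigma,S_j)<4\delta$. Define the open windows
$$
W_j=\{(s,\sigma):|s+d_j|<\delta,\ \operatorname{dist}(\sigma,S_j)<4\delta\}.
$$
We have shown that
$$
T^2(u)>u\quad\text{if }s\le s_0\text{ and }(s,\sigma)\notin\textstyle\bigcup_jW_j. \tag{13}
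$$
This also holds at $u=0$, because $T>0$ on $[0,1]$.

*Closed gates.* If $\sigma\in S_j$ and $s=-d_j$, then $X(s)=Y(\tau(s))=1$. The reverse inequalities give $V(s)\ge1+0.65\eta$ and $V(\tau(s))\le1+0.35\eta$. Thus
$$
T^2(u)<u\quad\text{if }s=-d_j\text{ and }\sigma\in S_j. \tag{14}
$$

Now let $s$ be the coordinate of the least fixed point $a$.

- If $s\le s_0$, then (13) puts $(s,\sigma)$ in some $W_j$. Here $s=-d_j+O(1)$ and $\tau(s)=d_j+O(1)$.
- If $s>s_0$, set $j=q$. By (12), both $s$ and $\tau(s)$ lie in a bounded interval on which $V$ is strictly increasing. Since $U(a)=U(b)$, we get $a=b$ and $n=0$.

This proves property 2. If $\sigma\in S_i$, then (14) gives $s\le-d_i$, so $j\le i$. This proves property 1. Property 3 follows from (8) and (9) for large $L$.

### 4. Finite support

Fix such an $L$, and keep the coordinate $u=e^s/\Lambda$. Condition $P$ on $k\le k_{\max}$. As $k_{\max}\to\infty$, the functions $\Phi,\Phi',\Phi''$ converge uniformly on $[0,1]$, since $P$ has all moments.

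Statements (12)–(14) are strict inequalities for $T$, $T^2$ and $U'$ on compact sets of $(u,\sigma)$. They therefore persist for large $k_{\max}$. The expressions estimated in (8) converge uniformly as well. So the preceding argument applies to the truncated distribution, and Proposition 1 follows. ∎

## Appendix B: Pairs with increasing $y$

We complete the proof of Theorem 5. Put $w_i'=w_i+n_i$, so that $w_i+w_i'=2y_i$. After an arbitrarily small perturbation, we may assume that $n_i,w_i>0$, that $y_1<y_2<1/2$, and that $w_1,w_2,w_1',w_2'$ are distinct.

For small $\delta>0$, let $\psi(\xi)=\max(0,1-|\xi|/\delta)$ and define on $[0,1]$
$$
\gamma(\xi)=\xi+(n_1+\delta)\psi(\xi-w_1)-(n_2+\delta)\psi(\xi-w_2').
$$
This is the identity with a bump at $w_1$ and a trench at $w_2'$. We claim that, for $i=1,2$,
$$
\gamma(w_i)>\gamma(w_i'),\qquad\text{and}\qquad \gamma(\xi)<\gamma(2y_i-\xi)\ \text{ for }0\le\xi\le w_i-\delta. \tag{15}
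$$
The first inequality is immediate. For the second, write $\xi'=2y_i-\xi>\xi$. It can fail only if $\xi$ is in the bump or $\xi'$ is in the trench. Take $3\delta<2(y_2-y_1)$.

- For $i=1$, the point $\xi$ is outside the bump. If $\xi'$ is in the trench, then $\gamma(\xi)\le\xi\le w_2-2(y_2-y_1)+\delta<w_2-2\delta\le\gamma(\xi')$.
- For $i=2$, the point $\xi'$ is outside the trench. If $\xi$ is in the bump, then $\gamma(\xi')\ge\xi'\ge w_1'+2(y_2-y_1)-\delta>w_1'+2\delta\ge\gamma(\xi)$.

Now use Appendix A.1 with $m(r)=1+\eta\gamma(1+r/L)$ on $[-L,0]$, where $\eta>0$ is small. Take $\sigma_i=(2y_i-1-1)L$, so that $\sigma_1<\sigma_2<0$. Write $s=(\xi-1)L$, and let $L\to\infty$.

Uniformly for $L^{-1/2}\le\xi\le1-L^{-1/2}$, we have $V(s)=1+\eta\gamma(\xi)+o(1)$. At $\sigma_i$, the map (7) sends such a point $\xi$ to $2y_i-\xi+o(1)$.

For $\xi<L^{-1/2}$, we have $V(s)\le1+\eta\gamma(0)+o(1)$. The image of $\xi$ is then $2y_i+o(1)$, by monotonicity and the bound $\tau\le\sigma_i+\log\Lambda=\sigma_i+L+O(1)$.

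By (4) and (15), the least fixed point at $\sigma_i$ therefore has $\xi\in[w_i-\delta,w_i]$. By (8), the point $(n,w)$ is within $O(\delta+\eta)+o(1)$ of $(n_i,w_i)$. Only strict inequalities on compact sets were used, so we may truncate $P$ as in Appendix A.4. ∎

## Appendix C: From the equations to finite graphs

Let $P$ have finite support, let the degrees be uniformly bounded, and let $\rho<1$. Given its degrees, the diluted graph is again a configuration model.

After $t$ parallel rounds of GLR, the fractions of roots and of non-isolated vertices are local quantities. They converge to their values on the limiting tree, which tend to $w$ and $n$ as $t\to\infty$ [4, Appendix A]. It is enough to show that the final core fraction converges to $n$, since the late rounds then remove a vanishing fraction of roots. This is automatic when $n=0$.

For $n>0$ we use Theorem 1.3 of [7], after discarding isolated vertices. It concerns configuration models with bounded degrees, a positive fraction of leaves and mean excess degree above one. It states that the core fraction converges in probability to (1) if $T'(a)T'(b)<1$.

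Leaves are present because $\rho<1$. The map $T$ has slope $-1$ somewhere in $(a,b)$. An affine $T$ would have $|T'|\le\rho$, so $T$ is strictly convex. Hence the mean excess degree $|T'(0)|$ exceeds one.

It remains to check stability. Let $E(u,\rho)=T_\rho^2(u)-u$, which is a polynomial. At the least fixed point, $\partial_uE=T'(a)T'(b)-1\le0$. So stability can fail only on
$$
\mathcal E=\{\rho\in(0,1):E=\partial_uE=0\text{ for some }u\in(0,1)\}.
$$
By (4), $\partial_\rho E=U'(v)/c$ with $v=T(u)$. There are two cases.

- If $U'(v)=0$, there are finitely many choices of $v$. The equation $U(u)=U(v)$ leaves finitely many $u$, and $\rho=v/h(u)$.
- Otherwise the curve $E=0$ is locally the graph of an analytic function $\rho(u)$, and the point gives a critical value of this function. There are countably many such values.

Thus $\mathcal E$ is countable. It is also semialgebraic, and hence finite. ∎
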